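# ITERATION COUNTS OF EXTRAPOLATION AND CLASSICAL CONTINUATION FOR STATE-CONSTRAINED POISSON CONTROL WITH A REGULAR CONTACT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of semismooth Newton steps needed after the Lavrentiev parameter is reduced from $\rho\epsilon$ to $\epsilon$. We assume smooth data, one state bound, a regular contact set, and exact solutions at the earlier parameters. Errors are measured relative to the regularization error. For tangent and secant extrapolation, under an explicit inequality on the data and $\rho$, the error of each Newton iterate has a limit as $\epsilon\to0$ that is independent of the domain and the data. If the bound has nonpositive bilaplacian, every $\rho>1$ is allowed, and the limiting counts at fixed tolerance are asymptotic to $\rho^{1/2}$ and $(12/e^2)^{1/3}\rho^{2/3}$ as $\rho\to\infty$. For classical continuation the count is asymptotic to $4\rho^{3/2}$ if the bound is harmonic. If it is strictly subharmonic, the count is unbounded as $\epsilon\to0$. If it is strictly superharmonic, classical continuation is exactly a cold start for small $\epsilon$.

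**Mathematics Subject Classification.** 49M15, 49M37, 65K05, 35B25.

*Keywords and phrases.* Boundary layer, continuation, extrapolation, Lavrentiev regularization, semismooth Newton method, state constraints.

## 1. INTRODUCTION

State-constrained control problems are often solved through a sequence of problems with mixed constraints [10]. We consider the model

$$
\left\{\begin{array}{l}
\text{minimize } \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\[2pt]
\text{subject to } -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad \epsilon u+y\le\psi\text{ in }\Omega.
\end{array}\right.\tag{$P_\epsilon$}
$$

Its solution is $(\bar y_\epsilon,\bar u_\epsilon)$, with adjoint state $p_\epsilon$. For $\epsilon=0$ we write $(\bar y,\bar u)$.

For fixed $\epsilon>0$ the semismooth Newton method converges locally superlinearly and is mesh-independent [4,5,8]. Hintermüller and Yousept [9] proved that $(\bar y_\epsilon,p_\epsilon)$ is differentiable in $\epsilon$ under strict complementarity, and proposed to initialize the method by extrapolating this pair. In their experiments this is much faster than classical continuation, which reuses the previous pair unchanged. Differentiability alone does not explain the gain, because $\epsilon$ is divided by factors as large as ten and the estimates degenerate as $\epsilon\to0$.

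We therefore ask how many Newton steps one reduction $\rho\epsilon\to\epsilon$ costs under each initialization. We count the steps until the control error is a fixed fraction of $\|\bar u_\epsilon-\bar u\|_{L^2}$. For a regular contact set and exact earlier solutions, the answer is as follows. The conditions on $\psi$ refer to the contact set.

| Initialization | Condition | Fixed $\rho\ge2$, $\epsilon\to0$ | Then $\rho\to\infty$ |
|---|---|---|---|
| tangent | $\Delta^2\psi\le0$ | bounded | $\sim\rho^{1/2}$ |
| secant | $\Delta^2\psi\le0$ | bounded | $\sim(12/e^2)^{1/3}\rho^{2/3}$ |
| classical | $\Delta\psi=0$ | bounded | $\sim4\rho^{3/2}$ |
| classical | $\Delta\psi>0$ | $\ge c\,\epsilon^{-1/6}/\lvert\log\epsilon\rvert$ | |
| classical | $\Delta\psi<0$ | identical to a cold start | |

In the bounded cases we find the limit of the relative error at every step. Since $\rho$ is arbitrary, the initial point need not lie in a region of fast local convergence.

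The closest earlier results known to us are of two kinds. Path-following for the Moreau–Yosida regularization and the length of its path are studied in [6,7]. The deterioration of active set methods under mesh refinement for obstacle-type problems is analyzed in [11]. We know of no earlier iteration counts that separate the initializations of [9]. Our proofs use three classical ideas: boundary layer scaling [13], Campanato iteration [3], and estimates by blow-up and a Liouville theorem [12].

Section 2 solves a one-dimensional limit iteration. Section 3 shows that it describes a Newton step for small $\epsilon$. The main results are Theorems 4.1 and 4.2 and Corollary 4.1. Section 5 gives numerical values.

### 1.1. General assumptions and notation

The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded with smooth boundary $\Gamma$. We assume $y_d,\psi\in C^\infty(\bar\Omega)$, $\psi>0$ on $\Gamma$, and $\alpha>0$. Set

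$$
\beta=1/\alpha,\qquad \kappa=-\Delta\psi,\qquad q=\Delta^2\psi,\qquad m=\beta(y_d-\psi)-q,\qquad \bar w=\psi-\bar y .
$$

The following assumption is in force throughout.

**Assumption 1.1** (regular contact set). The set $\{\bar w=0\}$ is the closure of a nonempty open set $D\Subset\Omega$ with smooth boundary $\Sigma$, and $m>0$ on $\bar D$. Let $d$ be the signed distance to $\Sigma$, positive in $D$. On $\bar\Omega\setminus D$ the function $\bar w$ is smooth and $\bar w=Q|d|^3/6+O(d^4)$. Here $Q>0$ is smooth on $\bar\Omega$ and constant along normals near $\Sigma$.

The multiplier of the state constraint then has density $\alpha m$ on $D$ and surface density $\alpha Q$ on $\Sigma$. This is the structure described in [2], with both parts strictly positive. Moreover, $\bar u=\kappa$ in $D$, and

$$
c|d|^3\le\bar w\le C|d|^3,\qquad \bar u=\kappa+Q|d|+O(d^2)\qquad\text{outside }D.\tag{1.1}
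$$

Every such $D$ occurs, for every $\psi$ and $\alpha$. Indeed, take $\bar w=0$ on $\bar D$ and $\bar w>0$ elsewhere, with $\bar w=|d|^3-Kd^4$ just outside $\Sigma$ and $\bar w=\psi$ near $\Gamma$. For large $K$, the function $m=-\Delta^2\bar w-\beta\bar w$ extends smoothly and positively from the exterior to $\bar D$. This defines $y_d$.

Constants $c,C>0$ are independent of $\epsilon$, which is always taken sufficiently small.

### 1.2. Standard results

For a pair $(y,p)$ put $g=-p/\alpha+(y-\psi)/\epsilon$. The *Newton iterate* for a characteristic function $\chi$ is the solution of

$$
-\Delta y=u,\quad -\Delta p=y-y_d+\frac\alpha\epsilon\chi g,\quad u=-\frac p\alpha-\chi g,\qquad y=p=0\text{ on }\Gamma.\tag{1.2}
$$

It solves $(P_\epsilon)$ if $\chi=1_{\{g>0\}}$ ([9], Sect. 1.2). Algorithm 3.1 of [9] defines $(y^{l+1},p^{l+1},u^{l+1})$ as the Newton iterate for the active set $\mathcal A^l=\{g^l>0\}$.

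Suppose that $\{g=0\}$ is a null set at the solution (strict complementarity). Then $(\bar y_\epsilon,p_\epsilon)$ is differentiable in $L^2\times L^2$ with derivative in $H_0^1\times H_0^1$, and the optimality system may be differentiated using $\partial_\epsilon\max(g,0)=\chi\,\partial_\epsilon g$. This is Theorem 2.2 of [9] and its proof, applied with an inactive lower bound.

For $\rho>1$ and a function $F$ of $\lambda$, define

$$
\Pi_cF=F(\rho),\qquad \Pi_sF=F(\rho)+\frac{F(\rho)-F(\rho^2)}\rho,\qquad \Pi_tF=F(\rho)-(\rho-1)F'(\rho).
$$

Classical continuation, secant extrapolation and tangent extrapolation take $(y^0,p^0)=\Pi F$ with $F(\lambda)=(\bar y_{\lambda\epsilon},p_{\lambda\epsilon})$. For $\tau>0$ we study

$$
e_l(\epsilon)=\frac{\|u^l-\bar u_\epsilon\|_{L^2(\Omega)}}{\|\bar u_\epsilon-\bar u\|_{L^2(\Omega)}},\qquad n_\epsilon(\rho,\tau)=\inf\{l\ge1:e_l(\epsilon)\le\tau\}.
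$$

## 2. THE LIMIT ITERATION

### 2.1. A map on intervals

Let $I=(a,b)$ with $-\infty<a<b\le\infty$. We seek $C^1$ functions $W,Z$ of $X\in\mathbb R$ with

$$
W''=U,\qquad Z''=1_IG,\qquad\text{where } G=Z-W,\quad U=Z-1_IG.\tag{2.1}
$$

We require $Z=-X$ for $X\le a$. If $b<\infty$ we require $Z=0$ for $X\ge b$, and otherwise that $W,Z$ be bounded at $+\infty$.

On $I$ the system says $(1-\partial_X^2)^2Z=0$ and $G=Z''$. To the left of $I$ we have $G''=X$, and to the right $G''=0$. The formulas below give the unique solution, which we mark by the index $I$. Put $TI=\{G_I>0\}$.

The half-line $I_*=(-2,\infty)$ is a fixed point of $T$. With $t=X+2$, its solution is

$$
(W_*,Z_*)=\left(\tfrac23-\tfrac16X^3,\,-X\right)\quad(t\le0),\qquad (W_*,Z_*)=(2,\,2+t)e^{-t}\quad(t\ge0).
$$

**Lemma 2.1.** *In each of the following cases, $G_I$ vanishes only at the endpoints of $TI$.*

(i) *If $s\ge0$, then $T(-2-s,\infty)=\big(-2-\frac{s^2}{1+s},\infty\big)$.*

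(ii) *If $a>-2$, then $T(a,\infty)=(a',b')$ with $a'<-2$. Here $b'=\infty$ if $a\le-1$, and $2\le b'<\infty$ otherwise. As $a\to\infty$, $a'\sim-2a$.*

(iii) *If $a\le-2$ and $2\le b<\infty$, then $T(a,b)=(a',\infty)$ with $a'<-1$, and $G_I$ has positive slope on $(b,\infty)$. As $a\to-\infty$, $a'-a\to1$ uniformly in $b$.*

*Proof.* We omit the index $I$. For a half-line and $t\ge0$,

$$
\begin{aligned}
W(a+t)&=-2(a+1)e^{-t},\qquad G(a+t)=\big(a+2-(a+1)t\big)e^{-t},\\
G(a-t)&=a+2+(2a+3)t+\tfrac12at^2-\tfrac16t^3 .
\end{aligned}\tag{2.2}
$$

This gives (i). For $a>-2$ the cubic has exactly one positive root, by Descartes' rule, and this root is asymptotic to $3a$. At $t=a+2$ the cubic equals $t^2+t^3/3>0$, so $a'<-2$. For $a>-1$ we have $b'=(a+1)+(a+1)^{-1}\ge2$. This proves (ii).

For (iii), put $t=b-X$ and $h=b-a$. On $I$,

$$
\begin{aligned}
Z&=A\,t\sinh t-B(t\cosh t-\sinh t),\qquad W=2B\sinh t-2A\cosh t,\\
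G&=A(2\cosh t+t\sinh t)-B(\sinh t+t\cosh t).
\end{aligned}
$$

The conditions $Z(a)=-a$ and $Z'(a)=-1$ give

$$
A=\frac{-ah\sinh h-h\cosh h+\sinh h}{\sinh^2h-h^2}>0,\qquad B=\frac{-a(\sinh h+h\cosh h)-h\sinh h}{\sinh^2h-h^2}>0.
$$

Thus $G=2A+2B(X-b)$ for $X\ge b$. The quotient $(\sinh t+t\cosh t)/(2\cosh t+t\sinh t)$ is strictly increasing, since its derivative has numerator $4+\sinh^2t-t^2$. Hence $G$ has at most one zero in $[a,b]$, and on this interval it is negative to the left of such a zero.

If $G(a)>0$, then $G>0$ on $[a,\infty)$, and $G''=X<0$ gives exactly one zero $a'<a$.

If $G(a)\le0$, there is a zero $a'\in[a,b)$. Since $-W'-W=2(A+B)e^{-t}>0$ on $I$, we get

$$
G'(a)=-1-W'(a)>-1+W(a)\ge-1+Z(a)>0.
$$

By concavity, $G<0$ on $(-\infty,a)$. Further, $Z$ is concave on $[a,a']$, so $Z(a')\le-a'$ and $Z'(a')\le-1$. Eliminating $A/B$ by $G(a')=0$ yields

$$
\frac{Z(a')}{|Z'(a')|}=\gamma(t):=\frac{\sinh2t-2t}{\sinh^2t+t^2}>0,\qquad t=b-a'.
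$$

Therefore $-a'\ge\gamma(t)>0$, and so $t>2$. For such $t$,

$$
\sinh2t-\sinh^2t>\sinh^2t\ge t^2+t^4/3>t^2+2t.
$$

Hence $\gamma(t)>1$ and $a'<-1$.

Finally, expand $Z$ in the functions $(X-a)^je^{a-X}$ and $(b-X)^je^{X-b}$, $j=0,1$. As $a\to-\infty$, the matrix of the four boundary conditions tends to an invertible block diagonal matrix. Consequently, locally uniformly in $v>0$,

$$
|a|^{-1}(G,U)(a+v)\to(v-1,\,2)e^{-v}.\tag{2.3}
$$

This gives $a'-a\to1$. $\square$

### 2.2. Initial intervals and errors

For $\lambda\ge1$ let $\Psi_\lambda(X)=\lambda^{1/2}Z_*(X/\sqrt\lambda)-\lambda^{3/2}W_*(X/\sqrt\lambda)$. With $t=2+X/\sqrt\lambda$ and $X_\lambda=2\sqrt\lambda(\lambda-2)$,

$$
\Psi_\lambda=\tfrac16X^3-X-\tfrac23\lambda^{3/2}\quad(t\le0),\qquad \Psi_\lambda=(X-X_\lambda)e^{-t}\quad(t\ge0).
$$

Thus $\Psi_\lambda$ has the sign of $X-X_\lambda$, and $X_\lambda$ increases with $\lambda$. Define $I_0=\{\Pi\Psi>0\}$. For $\Pi_c$ this is $(X_\rho,\infty)$.

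**Lemma 2.2.** *For $\Pi_t$ and $\Pi_s$ and every $\rho>1$, we have $I_0=(a,b)$ with $a<-2$ and $2<b<\infty$. The only zeros of $\Pi\Psi$ are $a$ and $b$. As $\rho\to\infty$, $a\sim-\rho^{1/2}$ for $\Pi_t$, and $a\sim-(12/e^2)^{1/3}\rho^{2/3}$ for $\Pi_s$.*

*Proof.* For $|X|\le2$ we have $0\le t\le4$, and

$$
\partial_\lambda^2\Psi_\lambda=\tfrac14\lambda^{-3/2}e^{-t}\big[t(t-1)(t-4)-2\lambda(t^2-t+1)\big]<0,
$$

because the bracket is at most $1-3/2$. Hence both extrapolations exceed $\Psi_1\ge0$ on $[-2,2]$.

Take $\lambda=\rho$ in the definition of $t$. For $t\le0$, $\Pi_t\Psi$ increases with $X$. For $t\ge0$,

$$
\Pi_t\Psi=\tfrac12\rho^{-1/2}e^{-t}\big[-(\rho-1)t^2+2\rho^2t-2\rho(\rho-1)\big].
$$

The bracket is concave and negative at $t=0$, and its smaller root tends to $1$ as $\rho\to\infty$. This proves the claims for $\Pi_t$.

The function $\rho\,\Pi_s\Psi=(\rho+1)\Psi_\rho-\Psi_{\rho^2}$ is positive on $[X_\rho,X_{\rho^2}]$. On $(X_{\rho^2},\infty)$ the quotient $\Psi_{\rho^2}/\Psi_\rho$ increases strictly from $0$ to $\infty$. For $X<X_\rho$ and $\lambda\ge\rho$,

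$$
-\partial_X\log|\Psi_\lambda|=
\begin{cases}
(\tfrac12X^2-1)\big/(\tfrac23\lambda^{3/2}+X-\tfrac16X^3),&t\le0,\\
\lambda^{-1/2}+(X_\lambda-X)^{-1},&t\ge0.
\end{cases}
$$

This is continuous and strictly decreasing in $\lambda$. So the quotient increases strictly from $1$ to $\infty$ on $(-\infty,X_\rho)$, and $\Pi_s\Psi$ has exactly two zeros. The asymptotics of $a$ follow from

$$
\rho^{-2}\,\Pi_s\Psi(-v\rho^{2/3})\to2e^{-2}-v^3/6\qquad(v>0).\qquad\square
$$

With $X_-=\max(-X,0)$, define

$$
E(I)=\frac{\|U_I-U_*\|_{L^2(\mathbb R)}}{\|U_*-X_-\|_{L^2(\mathbb R)}},\qquad E_l=E(T^{l-1}I_0).\tag{2.4}
$$

The square of the denominator is $2/3-4e^{-2}$.

**Lemma 2.3.** *For each initialization and each $\rho>1$, there are $C$ and $\vartheta\in(0,1)$ with $E_l\le C\vartheta^{2^l}$. For fixed $\tau>0$ and $\rho\to\infty$, both $\min\{l:E_l\le\tau\}$ and $\min\{l:E_l<\tau\}$ are asymptotic to*

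$$
\rho^{1/2}\ \text{ for }\Pi_t,\qquad (12/e^2)^{1/3}\rho^{2/3}\ \text{ for }\Pi_s,\qquad 4\rho^{3/2}\ \text{ for }\Pi_c.\tag{2.5}
$$

*Proof.* After at most three steps the interval is $(-2-s,\infty)$ with $s\ge0$, and from then on $s\mapsto s^2/(1+s)$. By (2.2), $E$ is a continuous function of $s$ that is positive for $s>0$. It is $O(s^{3/2})$ as $s\to0$ and tends to infinity with $s$. This proves the first claim.

For large $\rho$ this regime is reached after one step for $\Pi_t$ and $\Pi_s$, and after two for $\Pi_c$. By Lemmas 2.1 and 2.2, $s$ is then asymptotic to (2.5). The preceding errors tend to infinity, by (2.3) and because $U_I=-X$ to the left of $I$. Each further step lowers $s$ by $s/(1+s)$, so $(1+o(1))s$ steps are needed to reach any fixed positive level. $\square$

## 3. NEWTON STEPS FOR SMALL $\epsilon$

### 3.1. Scaling

Put $\delta=\sqrt\epsilon$, $L=|\log\delta|$, $X=d/\delta$, and

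$$
W=\frac{\psi-y-\epsilon\kappa}{\delta^3},\qquad Z=\frac{-p/\alpha-\kappa}\delta,\qquad U=\frac{u-\kappa}\delta,\qquad G=\frac g\delta.\tag{3.1}
$$

Convergence *on strips* means uniform convergence on $\{|X|\le R\}$ for every $R$.

We need a reference solution outside $D$. Let $\tilde\kappa$ be the smooth solution of $\Delta^2\tilde\kappa+\beta\tilde\kappa=0$ in $\Omega\setminus\bar D$ such that $\tilde\kappa=\Delta\tilde\kappa=0$ on $\Gamma$ and $\tilde\kappa-\kappa$ vanishes with its gradient on $\Sigma$. Then $y=\bar y-\epsilon\tilde\kappa$ and $p=\alpha\Delta y$ solve (1.2) outside $D$ with $\chi=0$. The scaled pair is

$$
W_o=\bar w/\delta^3+(\tilde\kappa-\kappa)/\delta,\qquad Z_o=(\bar u-\kappa)/\delta+\delta\Delta\tilde\kappa.\tag{3.2}
$$

Both $W_o-\bar w/\delta^3$ and $Z_o$ are $O(1+|X|)$. Also, $(W_o,Z_o)-Q(-X^3/6,-X)$ tends to zero on the outer halves of strips, together with its derivatives in $x/\delta$.

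*From now on, derivatives, balls and integrals refer to the stretched variable $x/\delta$, except in norms marked $L^2(\Omega)$ or $L^2(\Sigma)$.* For $|X|\le c_0/\delta$, with $c_0$ small and fixed, $|\nabla X|=1$ and $\Delta X=O(\delta)$. System (1.2) becomes

$$
\Delta W=U+f_1,\qquad \Delta Z=\chi G-\beta\delta^4W+f_2,\qquad G=Z-W,\quad U=Z-\chi G,\tag{3.3}
$$

with $f_1=\delta q$ and $f_2=-\delta m-\beta\delta^3\kappa$. We also use (3.3) with other sources. Since $\chi^2=\chi$,

$$
Z\Delta W-W\Delta Z=U^2+\beta\delta^4W^2+Zf_1-Wf_2,\qquad (1-\Delta)Z=U+\beta\delta^4W-f_2.\tag{3.4}
$$

Where $\chi=1$,

$$
(1-\Delta)W=-f_1,\qquad (1-\Delta)Z=(1+\beta\delta^4)W-f_2.\tag{3.5}
$$

On open sets where $\chi=0$, we have $Z=\Delta W-f_1$ and $(\Delta^2+\beta\delta^4)W=f_2+\Delta f_1$. Standard interior and boundary $L^p$ estimates [1] are used freely.

### 3.2. Auxiliary estimates

**Lemma 3.1.** *There is $K$, independent of $\chi$, such that the following hold.*

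(i) *System (3.3) with zero boundary values is uniquely solvable, and $|W|+|Z|\le\delta^{-K}\sup(|f_1|+|f_2|)$.*

(ii) *If $\chi=1$ on $B_{KL}(x)$, the Newton iterate satisfies $W=-\delta q+O(\delta^3)$ and $G=\delta m+O(\delta^3)$ at $x$, uniformly in $\chi$ and $x$.*

*Proof.* In $L^2$ norms, (3.4) gives $\|U\|^2\le\|Z\|\|f_1\|+\|W\|\|f_2\|$ and $\|Z\|\le\|U\|+\beta\delta^4\|W\|+\|f_2\|$. Also $\|W\|\le C\delta^{-2}\|U+f_1\|$. Now $H^2$ regularity, Sobolev embedding and the Fredholm alternative give (i). Subtracting the scaled version of $(y,p)=(0,0)$ shows that Newton iterates are bounded by a fixed power of $1/\delta$ as well.

Comparison with translates of $\sum_i\cosh x_i$ gives

$$
|V(x)|\le\sup_{B_r(x)}|(1-\Delta)V|+6e^{-r/2}\sup_{B_r(x)}|V|.\tag{3.6}
$$

Enlarge $K$, take $r=KL/2$, and apply this with (3.5), first to $W+\delta q$ and then to $Z-\delta(m-q)$. $\square$

We will have no information on the active sets at depths $X$ of order $L$. The next lemma handles this region. Write $\|V\|_\omega=\|\omega V\|_{L^2(\mathbb R^N)}$ with $\omega=\exp\big(-\sqrt{1+|x-x_0|^2/r^2}\big)$.

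**Lemma 3.2.**

(i) *Let $\chi$ be arbitrary. Let $W,Z\in H^2(\mathbb R^N)$ solve (3.3) and be supported in $\{X_1\le X\le C_1L\}$, where $X_1\ge0$. Put $Y=X-X_1$. If $r/L$ is large enough ($r=\infty$ is allowed), then*

$$
\|Y^{-2}W\|_\omega+\|Z\|_\omega+\|U\|_\omega\le C\big(\|f_1\|_\omega+\|(1+Y)^2f_2\|_\omega\big).
$$

(ii) *Let $I$ be as in Section 2.1 and $\chi=1_I(x_N)$. If $\Delta W=U$ and $\Delta Z=\chi G$ on $\mathbb R^N$, and $|W|+|Z|\le C(1+|x_N|)$, then $W=Z=0$.*

*Proof.* First omit the term $\beta\delta^4W$. Test the identities (3.4) with $\omega^2$ and $\omega^2Z$, respectively. Since $|\nabla^j\omega|\le Cr^{-j}\omega$, for large $r$ we obtain

$$
\begin{aligned}
\|U\|_\omega^2&\le C\|Z\|_\omega\big(r^{-1}\|\nabla W\|_\omega+r^{-2}\|W\|_\omega+\|f_1\|_\omega\big)+\int\omega^2|Wf_2|,\\
\|Z\|_\omega&\le C(\|U\|_\omega+\|f_2\|_\omega).
\end{aligned}\tag{3.7}
$$

(i) Apply Hardy's inequality along normals to $\omega W$, and use $\|\nabla^2(\omega W)\|_{L^2}=\|\Delta(\omega W)\|_{L^2}$. For small $L/r$ this gives

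$$
S:=\|Y^{-2}W\|_\omega+\|Y^{-1}\nabla W\|_\omega\le C(\|U\|_\omega+\|f_1\|_\omega).
$$

In (3.7), the two terms containing $r$ are at most $C(L/r)S$, and the integral is at most $S\|Y^2f_2\|_\omega$. Absorption proves the estimate. The omitted term may be included in $f_2$ and absorbed too, because $\delta^4L^4\to0$.

(ii) Combine (3.7) with $\|\nabla W\|_\omega^2\le\|W\|_\omega(\|U\|_\omega+Cr^{-1}\|\nabla W\|_\omega)$. This gives $\|\nabla W\|_\omega\le Cr^{-1}\|W\|_\omega$. After mollification in $x'=(x_1,\dots,x_{N-1})$, the same inequality applies to all $x'$-derivatives. Those of order three have norm $O(r^{N/2-2})$ and therefore vanish. Being bounded in $x'$, $W$ depends only on $x_N$. So does $Z=(1-\Delta)^{-1}\Delta W$.

The growth bound now forces $Z=0$ outside $I$, and exponential decay at $+\infty$ if $I$ is a half-line. Integrating $(ZW'-WZ')'=U^2$ gives $U=0$. Hence $Z=0$, and $W$ is affine and vanishes on $I$. $\square$

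**Lemma 3.3.** *Fix $X_1$, put $Y=|X-X_1|$, and let $x_0\in\{Y=0\}$. Let $O_r$ be the part of $B_r(x_0)$ on one fixed side of $\{Y=0\}$, and let $r_0\le c_0/\delta$. Suppose that $V\in H^2(O_{r_0})$ and $\nabla V$ vanish on $\{Y=0\}$, and that*

$$
|(\Delta^2+\beta\delta^4)V|\le\eta(1+Y)^{-4},\qquad \|Y^{-2}V\|_{L^2(O_{r_0})}\le Mr_0^{(N-1)/2}.
$$

*Then on the normal through $x_0$, for $1\le Y\le r_0/2$,*

$$
|V|+|\Delta V|\le C\big(\eta Y+Mr_0^{-1/4}Y^{7/4}\big).
$$

*Proof.* For $r\le r_0$ choose $O_{r/2}\subset O'\subset O_r$ with $O'/r$ uniformly smooth. Write $V=V_1+V_2$, where $V_1\in H_0^2(O')$ has the same right-hand side as $V$. A solution in $H_0^2(O')$ with right-hand side bounded by $1$ is bounded by $Cr^2Y^2$. By duality, $\int|V_1|\le C\eta r^{N+1}$. Boundary regularity gives $|V_2|\le C(Y/r)^2r^{-N}\int_{O'}|V_2|$ on $O_{r/4}$.

Thus $\Phi(r)=r^{-N}\int_{O_r}|V|$ satisfies

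$$
\Phi(\vartheta r)\le C\vartheta^2\Phi(r)+C\vartheta^{-N}\eta r\qquad(0<\vartheta\le1/4).
$$

Fix $\vartheta$ with $C\vartheta^2\le\vartheta^{7/4}$ and iterate. This yields $\Phi(r)\le C\eta r+C(r/r_0)^{7/4}\Phi(r_0)$, where $\Phi(r_0)\le CMr_0^{3/2}$. An interior estimate on a ball of radius $Y/2$ completes the proof. $\square$

**Lemma 3.4.** *Let $\ell\in\{L,L^{1/4}\}$, $k\in\{0,1,2\}$, $R\ge1$ and $0<c\le1$. Let $v(X)$ be a polynomial times $e^{-X}$. Suppose that $V-Qv\to0$ uniformly on $\{X=R\}$, and that on $\{R\le X\le c\ell\}$*

$$
|V|\le CL^3,\qquad |(1-\Delta)V-Q(v-v'')|\le C\delta+o(1)\,kX^{k-1}e^{-X}.
$$

*Then $V=Qv+o(X^ke^{-X})$ uniformly on $\{R\le X\le c\ell/4\}$ as $\delta\to0$.*

*Proof.* We have $(1-\Delta)(X^ke^{-X})\ge kX^{k-1}e^{-X}-C\delta$. The maximum principle gives

$$
|V-Qv|\le o(1)X^ke^{-X}+C\delta+CL^3e^{(X-c\ell)/2}.
$$

The last two terms are $o(e^{-X})$ for $X\le c\ell/4$. $\square$

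### 3.3. Passage to the limit

**Definition 3.1.** A family $\chi=\chi_\delta$ has *profile $I$ with depth $\ell$* if there are $c,C>0$ and $\eta_\delta\to0$ such that

- $\chi=1_I(X)$ wherever $X\le c\ell$ and $\operatorname{dist}(X,\partial I)>\eta_\delta$;
- $\chi=1$ wherever $X\ge CL$.

For bounded $I$ we require $\ell=L$. For half-lines we allow $\ell=L$ or $\ell=L^{1/4}$.

**Lemma 3.5.** *Let $\chi$ have profile $I$, with $\partial I\subset(1-R,R-1)$, and let $(W,Z)$ solve (3.3) with zero boundary values. Assume the following.*

- *$f_j=0$ for $X<-R$, and $|f_j|\le C(e^{-X/2}+\delta)$. If $I$ is bounded, $\Delta f_1$ obeys the same bound for $X>R$.*
- *$f_j-Qf_j^0(X)\to0$ uniformly for $X$ in compact sets avoiding finitely many values.*
- *System (2.1), with $f_1^0,f_2^0$ added to its right-hand sides, has a $C^1$ solution $(W^0,Z^0)$ of at most linear growth.*

*Then $(W,Z)-Q(W^0,Z^0)\to0$ in $C^1$ on strips. Moreover, $|W|+|Z|$ is at most $C(1+|X|)^{3/2}$ for $X\le0$, and at most $CL^3$ for $X\ge0$.*

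*Proof.* Put $\Lambda=1+\sup_{|X|\le R+3}(|W|+|Z|)$.

*Step 1: the exterior.* Let $V=\theta(X)W$, where the cutoff $\theta$ vanishes for $X\ge-R-1$ and equals $1$ for $X\le-R-2$. Then $F=(\Delta^2+\beta\delta^4)V$ is supported between these levels, and $|F|\le C\Lambda$. On the outer boundary $V=\Delta V=0$. Put $Y=|X+R|$. Hardy's and Poincaré's inequalities, $H^2$ regularity and testing with $V$ give

$$
\|Y^{-2}V\|_{L^2}\le C\|\Delta V\|_{L^2}\le C\|Y^2F\|_{L^2}.\tag{3.8}
$$

The right-hand side is at most $C\Lambda\delta^{(1-N)/2}$. Apply Lemma 3.3 with $r_0=c_0/\delta$, and elliptic estimates at scale $r_0$ where $Y\ge r_0/2$. We obtain

$$
|W|+|Z|\le C\Lambda\big(|X|+\delta^{1/4}|X|^{7/4}\big)\le C\Lambda|X|^{3/2}\qquad(X\le-R).
$$

*Step 2: the interior.* By Lemma 3.1(i), (3.5) and (3.6), $|W|+|Z|\le C\delta$ for $X\ge C_1L$, with $C_1$ large. Now let $\theta$ be supported in $[R+1,C_1L+2]$ and equal $1$ on $[R+2,C_1L+1]$. The pair $\theta(W,Z)$ solves (3.3) with sources bounded by $C\Lambda e^{-X/2}+C\delta$. For every $x_0\in\{X=0\}$, Lemma 3.2(i), with $r$ a large multiple of $L$, gives

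$$
\|(X-R)^{-2}\theta W\|_\omega+\|\theta Z\|_\omega\le C\Lambda L^{(N-1)/2}.\tag{3.9}
$$

Local regularity then yields $|W|+|Z|\le C\Lambda L^3$ for $X\ge0$.

If $I$ is a half-line, (3.5) and the maximum principle give

$$
|W|+|Z|\le C\Lambda\big(1+L^3e^{(X-c\ell)/2}\big)\qquad(R\le X\le c\ell).
$$

If $I$ is bounded, apply Lemma 3.3 to $\theta W$, using (3.9) and taking for $r_0$ a small multiple of $L$. For some $c'>0$ this gives

$$
|W|+|Z|\le C\Lambda\big(X+L^{-1/4}X^{7/4}\big)\qquad(R\le X\le c'L).
$$

*Step 3: blow-up.* Take sequences $\delta_i\to0$ and $\xi_i\to\xi$ in $\Sigma$ such that $1/\Lambda_i\to t\in[0,1]$. Center the stretched coordinates at $\xi_i$, with the last axis along the inner normal. By Steps 1 and 2 and local $W^{2,p}$ estimates, a subsequence of $(W,Z)/\Lambda$ converges in $C^1_{\rm loc}(\mathbb R^N)$. The limit is $O(1+|x_N|)$ and solves the system with coefficient $1_I(x_N)$ and sources $tQ(\xi)f_j^0$. By Lemma 3.2(ii), it equals $tQ(\xi)(W^0,Z^0)$.

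If $\Lambda_i\to\infty$, choose $\xi_i$ on the normal through a point where the supremum defining $\Lambda_i$ is attained. The limit is then nonzero although $t=0$, which is a contradiction. So $\Lambda$ is bounded. Since the sequences were arbitrary, all assertions follow. $\square$

**Theorem 3.1.** *Let $\chi$ have profile $I$ with depth $\ell$, where $I$ is one of the intervals of Lemma 2.1. Then its Newton iterate has the following properties.*

(a) *$(W,Z)-Q(W_I,Z_I)\to0$ in $C^1$ on strips. For $X\le0$, both $W-\bar w/\delta^3$ and $Z$ are $O((1+|X|)^{3/2})$. If $I$ is a half-line, then $W=QW_I+o(e^{-X})$ and $Z=QZ_I+o(Xe^{-X})$ for $1\le X\le c\ell$.*

(b) *$\|u-\bar u-\delta Q\,(U_I(X)-X_-)\|_{L^2(\Omega)}=o(\delta^{3/2})$.*

(c) *Suppose that $I\ne(-1,\infty)$, and that $\ell=L$ if $I=(a,\infty)$ with $a>-1$. Then $1_{\{G>0\}}$ has profile $TI$.*

*Proof.* (a) Take $R$ large and a cutoff $\theta$ equal to $1$ for $X\le-R$ and to $0$ for $X\ge1-R$. Lemma 3.5 applies to

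$$
(\hat W,\hat Z)=(W,Z)-\theta(W_o,Z_o),\qquad (W^0,Z^0)=(W_I,Z_I)-\theta(-X^3/6,-X).
$$

This proves the first two claims. The last follows from (3.5) and Lemma 3.4, with $k=0$ for $W$ and $k=1$ for $Z$.

(b) The part $|X|\le2R'$ contributes $o(\delta^{3/2})$ for each fixed $R'$, by (a) and (1.1). It suffices to prove, for large $R'$,

$$
\limsup_{\delta\to0}\delta^{-3}\|1_{\{|X|>2R'\}}(u-\bar u)\|_{L^2(\Omega)}^2\le C/R'.\tag{3.10}
$$

For $X<-R$ we have $u-\bar u=\delta\Delta\hat W+O(\delta^2)$. Use (3.8) for $\hat W$, with $Y=|X+R'|$ and a cutoff varying on $[-2R',-R']$. Since $W^0$ is affine there, (a) and interior regularity give $|F|\le C(R')^{-3}+o(1)$. This proves the exterior part of (3.10).

In $D$ we have $u-\bar u=\delta U$. Use Lemma 3.2(i) with $r=\infty$, $X_1=R'$, and a cutoff varying on $[R',2R']$ and near $C_1L$. On the first of these strips the sources satisfy $|f_1|\le C/R'+o(1)$ and $|f_2|\le Ce^{-R'/2}+o(1)$. Elsewhere they are $O(\delta)$. Beyond $C_1L$ we have $U=O(\delta)$. This proves the interior part.

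(c) By (a) and (1.1), $G<0$ for $X\le-R'$ if $R'$ is large. On $|X|\le R'$ the required signs follow from (a) and Lemma 2.1. For $X\ge CL$, Lemma 3.1(ii) gives $G>0$. Only the intermediate depths remain.

If $I$ is a half-line, then $G=QG_I+o(Xe^{-X})$ for $R'\le X\le c\ell$. Since $a\ne-1$, (2.2) gives $|G_I|\ge cXe^{-X}$ there. So the new profile has depth $\ell$.

If $I$ is bounded, then $W_I$ is affine and $Z_I=0$ for $X>b$. Hence $(\Delta^2+\beta\delta^4)(W-QW_I)=O(\delta L)$ for $R\le X\le cL$. Cut off $W-QW_I$ on $[R+1,R+2]$. By (a) and (3.9), Lemma 3.3 applies with $\eta=o(1)$, $M=O(1)$ and $r_0$ proportional to $L$. It gives $G=QG_I+o(X)$ for $R'\le X\le L^{1/4}$. As $G_I\ge cX$ there, the new profile has depth $L^{1/4}$. $\square$

## 4. COMPARISON OF THE INITIALIZATIONS

### 4.1. The solution and its sensitivity

Let $(W_\epsilon,Z_\epsilon)$ be the solution of $(P_\epsilon)$ in the scaling (3.1), and let $G_\epsilon=Z_\epsilon-W_\epsilon$.

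**Lemma 4.1.** *For small $\epsilon$, strict complementarity holds, and the active set agrees with $\{X>-2\}$ outside a strip $\{|X+2|\le\eta\}$ with $\eta\to0$. In particular, Theorem 3.1 applies to $(W_\epsilon,Z_\epsilon)$ with $I=I_*$ and $\ell=L$. Moreover, $|W_\epsilon|+|Z_\epsilon|\le C(e^{-X/2}+\delta)$ for $X\ge0$.*

*Proof.* Let $G_0$ belong to the Newton iterate for $\chi_0=1_{\{X>-2\}}$. Put $\eta=\delta+\sup_{X=-2}|G_0|^{1/2}$ and $\mathcal S=\{|X+2|\le\eta\}$. We have $G_*(-2)=0$ and $G_*'(-2)=1$. Thus Theorem 3.1(a) gives $\eta\to0$ and, for each $R$,

$$
|G_0|\le C\eta\ \text{ on }\mathcal S,\qquad \operatorname{sign}(X+2)\,G_0\ge c\eta\ \text{ on }\{|X|\le R\}\setminus\mathcal S.\tag{4.1}
$$

Minimize the cost of $(P_\epsilon)$ subject to $\epsilon u+y=\psi$ for $X>-2+\eta$ and $\epsilon u+y\le\psi$ on $\mathcal S$, with no constraint elsewhere. In the variable $\epsilon u+y$ this is a strongly convex problem with box constraints. By its optimality conditions, its solution is a Newton iterate with $\chi=\chi_0$ off $\mathcal S$ and $\chi=1_{\{G>0\}}$ on $\mathcal S$.

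The difference of the two iterates, divided by $\eta$, solves (3.3) with $f_2=-f_1=(\chi-\chi_0)G_0/\eta$. These sources are bounded and supported in $\mathcal S$. Lemma 3.5, with zero limit, gives $G-G_0=o(\eta)$ on strips. By (4.1) and Theorem 3.1(a), $G$ has the sign of $X+2$ on $\{X\le R\}\setminus\mathcal S$.

On $\{X=R\}$ both $W+\delta q$ and $G$ are positive. On $\{X>R\}$, (3.5) and the maximum principle give $W+\delta q\ge-C\delta^3$. Hence $(1-\Delta)G\ge\delta m-C\delta^3>0$, and so $G>0$ there. Thus $\chi=1_{\{G>0\}}$ everywhere, and we have found the solution of $(P_\epsilon)$.

The set $\{G=0\}$ is null because $\partial_XG>0$ on $\mathcal S$. The last bound follows from Lemma 3.1(ii) and comparison with $C(e^{-X/2}+\delta)$ on $\{R\le X\le CL\}$. $\square$

Define, with derivatives taken at a fixed point of $\Omega$,

$$
\dot W_\epsilon=\delta^{-3}\epsilon\,\partial_\epsilon(\delta^3W_\epsilon),\qquad \dot Z_\epsilon=\delta^{-1}\epsilon\,\partial_\epsilon(\delta Z_\epsilon).
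$$

Their counterparts in the limit are $\dot W_*=\frac32W_*-\frac12XW_*'$ and $\dot Z_*=\frac12Z_*-\frac12XZ_*'$. With $t=X+2$, this pair equals $(1,0)$ for $t\le0$ and $(1+t,\,t^2/2)e^{-t}$ for $t\ge0$.

**Lemma 4.2.** *We have $(\dot W_\epsilon,\dot Z_\epsilon)-Q(\dot W_*,\dot Z_*)\to0$ on strips, and*

$$
\begin{aligned}
&|\dot W_\epsilon|+|\dot Z_\epsilon|\le C(1+|X|)^{3/2}&&(X\le0),\\
&\dot W_\epsilon=Q\dot W_*+o(Xe^{-X}),\quad \dot Z_\epsilon=Q\dot Z_*+o(X^2e^{-X})&&(1\le X\le cL),\\
&\dot W_\epsilon=-2\delta q+O(\delta^3),\quad \dot Z_\epsilon=\delta(m-q)+O(\delta^3)&&(X\ge CL).
\end{aligned}
$$

*Proof.* Differentiating the optimality system shows that the pair solves (3.3) with the optimal $\chi$ and

$$
f_1=\delta q-\chi W_\epsilon,\qquad f_2=\chi(W_\epsilon-G_\epsilon)-\beta\delta^3\kappa.
$$

The pair $(\dot W_*,\dot Z_*)$ solves the limit system, whose sources are $-1_{I_*}W_*$ and $1_{I_*}(W_*-G_*)$.

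The same differentiation of (3.2) leaves only the second summand of each expression. These summands are $O(1+|X|)$ and tend to zero in $C^1$ on strips. Subtract them with the cutoff used for Theorem 3.1(a). By Lemma 4.1, Lemma 3.5 applies and gives the convergence and the first line. The other two lines follow from (3.5), using Lemma 3.4 with $k=1,2$ and (3.6), respectively. $\square$

### 4.2. Limits of the Newton errors

Let $H_\lambda$ be the function $g/\delta$ formed with the new parameter $\epsilon$ and the old pair $(\bar y_{\lambda\epsilon},p_{\lambda\epsilon})$. Then $\mathcal A^0=\{\Pi H>0\}$, and (3.1) gives

$$
H_\lambda=\frac{(1-\lambda)\kappa}\delta+\hat H_\lambda,\qquad \hat H_\lambda=\lambda^{1/2}Z_{\lambda\epsilon}-\lambda^{3/2}W_{\lambda\epsilon}.\tag{4.2}
$$

Also $\partial_\lambda\hat H_\lambda=\lambda^{-1/2}\dot Z_{\lambda\epsilon}-\lambda^{1/2}\dot W_{\lambda\epsilon}$. The first term of $H_\lambda$ is of order $1/\delta$. It is affine in $\lambda$ and vanishes at $\lambda=1$, so both extrapolations cancel it exactly. Classical continuation retains it.

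**Theorem 4.1.** *Let Assumption 1.1 hold, let $\rho>1$, and consider one of the following cases:*

(t) *$\Pi=\Pi_t$ and $m>(\rho-1)^2\Delta^2\psi$ on $\bar D$;*

(s) *$\Pi=\Pi_s$ and $m>(\rho-1)(\rho^2-1)\Delta^2\psi$ on $\bar D$;*

(c) *$\Pi=\Pi_c$, $\Delta\psi=0$ in $D$, and $X_\rho\ne-1$ (this excludes one value, $\rho\approx1.6$).*

*Here the derivatives of $\psi$ are unscaled. Then for every $l\ge1$,*

$$
\lim_{\epsilon\to0}e_l(\epsilon)=E_l .
$$

*The numbers $E_l$, given by (2.4), depend only on $l$, $\rho$ and $\Pi$. They satisfy $E_l\le C\vartheta^{2^l}$ for some $\vartheta\in(0,1)$.*

*Proof.* We first show that $\mathcal A^0$ has profile $I_0$ with depth $L$. In cases (t) and (s), $\Pi H=\Pi\hat H$. In case (c), the difference vanishes in $D$ and is $O(\delta X^2)=O(|X|)$ outside. Lemmas 4.1 and 4.2, together with Lemma 3.1(ii), give the following.

- On strips, $\Pi H-Q\,\Pi\Psi\to0$. The only zeros of $\Pi\Psi$ are the endpoints of $I_0$.
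- For $X\le0$, $\Pi H=-\bar w/\delta^3+O((1+|X|)^{3/2})$. This is negative for $X\le-R$ if $R$ is large.
- For $R\le X\le cL$, $\Pi H=(1+o(1))Q\,\Pi\Psi$. Indeed, $|\Pi\Psi|$ is comparable there to $X^2e^{-X/\sqrt\rho}$, $Xe^{-X/\rho}$ and $Xe^{-X/\sqrt\rho}$ in the three cases, and the errors are of smaller order.
- For $X\ge CL$, $\hat H_\lambda=\delta(\lambda m+(\lambda^2-\lambda)q)+O(\delta^3)$, and the differentiated formula holds as well. Hence $\Pi H=\delta(m-\sigma q)+O(\delta^3)>0$, where $\sigma$ is $(\rho-1)^2$, $(\rho-1)(\rho^2-1)$ and $0$, respectively.

This proves the claim. By Lemma 2.1, a half-line $(a,\infty)$ with $a\ge-1$ can occur in the orbit of $I_0$ only as $I_0$ itself. In that case $a\ne-1$ and the depth is $L$. Therefore Theorem 3.1(c) applies at every step, and $\mathcal A^l$ has profile $T^lI_0$.

For piecewise continuous, exponentially decaying $v$, the coarea formula gives

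$$
\delta^{-3/2}\|\delta Qv(X)\|_{L^2(\Omega)}\to\|Q\|_{L^2(\Sigma)}\|v\|_{L^2(\mathbb R)}.\tag{4.3}
$$

Apply Theorem 3.1(b) to $u^l$ and to $\bar u_\epsilon$. The factor $\|Q\|_{L^2(\Sigma)}$ cancels in $e_l(\epsilon)$, which leaves $E_l$. The bound on $E_l$ is Lemma 2.3. $\square$

**Corollary 4.1.** *In each case of Theorem 4.1, $\limsup_{\epsilon\to0}n_\epsilon(\rho,\tau)<\infty$ for every $\tau>0$. Suppose that $q\le0$ in $D$ and, for $\Pi_c$, that $\kappa=0$ in $D$. Then, for fixed $\tau$ and $\rho\to\infty$, both $\liminf_{\epsilon\to0}n_\epsilon$ and $\limsup_{\epsilon\to0}n_\epsilon$ are asymptotic to*

$$
\rho^{1/2}\ \text{ for }\Pi_t,\qquad (12/e^2)^{1/3}\rho^{2/3}\ \text{ for }\Pi_s,\qquad 4\rho^{3/2}\ \text{ for }\Pi_c.
$$

*Proof.* Both limits lie between the two minima in Lemma 2.3. $\square$

**Remark 4.1.** One may also pass on the previous *active set* instead of the previous pair $(y,p)$. By Lemma 4.1 it has profile $(-2\sqrt\rho,\infty)$. The same proof then needs only Assumption 1.1 and gives limiting counts asymptotic to $2\sqrt\rho$. For large $\rho$ this beats secant extrapolation.

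### 4.3. Failure of classical continuation

**Theorem 4.2.** *Let Assumption 1.1 hold, fix $\rho>1$ and $\tau>0$, and use $\Pi_c$. For small $\epsilon$ the following hold.*

(i) *If $\kappa<0$ at some point of $\Sigma$, then $n_\epsilon\ge c\,\epsilon^{-1/6}/|\log\epsilon|$.*

(ii) *If $\kappa>0$ on $\bar D$, then $\mathcal A^0=\emptyset$. Hence $y^1$ is the unconstrained optimal state, and all iterates with $l\ge1$ are those of the cold start from the empty active set. If moreover $y^1>\psi$ at some point of $\Sigma$, then $n_\epsilon\ge c\,\epsilon^{-1/2}/|\log\epsilon|$.*

*Proof.* In this proof distances are unscaled. By (4.2) and Lemma 4.1, throughout $\Omega$,

$$
H_\rho=-\frac{(\rho-1)\kappa}\delta-\frac{\bar w}{\delta^3}+O\big((1+X_-)^{3/2}\big).\tag{4.4}
$$

Let $\mathcal O(r)$ be the $r$-neighborhood of a fixed nonempty open subset of $\Sigma$. Take $r$ so small that $m\ge c$ there and $\bar u-\kappa\ge c|d|$ on its exterior part. Suppose that $\mathcal A^l\supset\mathcal O(r)$. By Lemma 3.1(ii), $g^{l+1}>0$ and $u^{l+1}=\kappa+O(\epsilon)$ on $\mathcal O(r-K\delta L)$. Iterating gives

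$$
\|u^{l+j}-\bar u\|_{L^2(\Omega)}\ge cr^{3/2}-C\epsilon\qquad\text{for }1\le j\le\frac r{2K\delta L}.\tag{4.5}
$$

By Lemma 4.1 and (4.3), $\|\bar u_\epsilon-\bar u\|_{L^2(\Omega)}$ is of order $\epsilon^{3/4}$. So if $r\ge c\epsilon^{1/3}$, none of the iterates in (4.5) meets the tolerance.

(i) Choose the subset of $\Sigma$ so that $\kappa\le-c$ near it. By (4.4) and (1.1), $H_\rho>0$ on $\mathcal O(c_1\epsilon^{1/3})$ for small $c_1>0$. Apply (4.5) with $l=0$.

(ii) By (1.1), the sum of the last two terms in (4.4) is bounded above. Hence $H_\rho<0$ on a fixed neighborhood of $\bar D$ where $\kappa\ge c$. Outside this neighborhood the term $-\bar w/\delta^3$ dominates. Thus $\mathcal A^0=\emptyset$.

The first iterate is then independent of $\epsilon$. If $y^1>\psi$ somewhere on $\Sigma$, then $u^1\ne\bar u$, and $\mathcal A^1$ contains some $\mathcal O(r)$ with $r$ fixed. Apply (4.5) with $l=1$. $\square$

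For example, let $\psi$ be a strictly convex quadratic polynomial and let Assumption 1.1 hold. For every $\rho>1$, both extrapolations need a bounded number of steps as $\epsilon\to0$, while the count for classical continuation tends to infinity.

## 5. NUMERICAL VALUES

We evaluate the formulas of Section 2 for $\tau=10^{-3}$ and the reduction factors used in [9]. The last column gives the counts reported in Tables 2–4 of [9] for $\epsilon\le10^{-4}$ on the finest mesh.

| Initialization | $\rho$ | Left endpoint of $I_0$ | Limiting count | Reported in [9] |
|---|---|---|---|---|
| tangent | 2 | $-2.07$ | 2 | 3 |
| secant | 10 | $-5.37$ | 8 | 6–7 |
| classical, harmonic $\psi$ | 10 | $50.6$ | more than 100 | 20–25 |

This comparison is only indicative. The experiments use a discrete problem, a different stopping rule, and data outside our assumptions. In addition, the limit describes depths $X$ that are small compared with $|\log\epsilon|$. The last row can therefore be expected to apply only for extremely small $\epsilon$.

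## 6. CONCLUSION

For a regular contact set, extrapolation helps in two ways. It cancels the term $(1-\rho)\kappa/\sqrt\epsilon$ in the active set test, which can otherwise erase the warm start or make the iteration count unbounded. When that term is absent, it still lowers the limiting cost of a large reduction from order $\rho^{3/2}$ to order $\rho^{2/3}$ or $\rho^{1/2}$.

These results concern one reduction, exact earlier solutions and a fixed relative tolerance. They do not assert convergence as $l\to\infty$ for fixed $\epsilon$, and they do not cover errors accumulated over inexactly solved stages or the effect of discretization.

## REFERENCES

[1] S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.* **12** (1959) 623–727.

[2] M. Bergounioux and K. Kunisch, On the structure of Lagrange multipliers for state-constrained optimal control problems. *Systems Control Lett.* **48** (2003) 169–176.

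[3] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, Princeton (1983).

[4] M. Hintermüller, Mesh-independence and fast local convergence of a primal-dual active-set method for mixed control-state constrained elliptic control problems. *ANZIAM J.* **49** (2007) 1–38.

[5] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2003) 865–888.

[6] M. Hintermüller and K. Kunisch, Path-following methods for a class of constrained minimization problems in function space. *SIAM J. Optim.* **17** (2006) 159–187.

[7] M. Hintermüller, A. Schiela and W. Wollner, The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.* **24** (2014) 108–126.

[8] M. Hintermüller, F. Tröltzsch and I. Yousept, Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.* **108** (2008) 571–603.

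[9] M. Hintermüller and I. Yousept, A sensitivity-based extrapolation technique for the numerical solution of state-constrained optimal control problems. *ESAIM: COCV* **16** (2010) 503–522.

[10] C. Meyer, A. Rösch and F. Tröltzsch, Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.* **33** (2006) 209–228.

[11] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies. Preprint, arXiv:2607.26622 (2026).

[12] L. Simon, Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5** (1997) 391–407.

[13] M.I. Vishik and L.A. Lyusternik, Regular degeneration and boundary layer for linear differential equations with small parameter. *Uspekhi Mat. Nauk* **12** (1957) 3–122.
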